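\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\m}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\overset{\P}{\longrightarrow}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Phase transitions in the order of composite likelihoods for Brown--Resnick random fields over a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to improve the pairwise likelihood of a max-stable field is to put more sites in each term. We study the effect of doing so when one realization of a planar Brown--Resnick field is observed on a grid of about $N$ sites in a fixed square. The margins and the smoothness $\alpha\in(0,1)$ of the fractional variogram are known, and the scale is estimated. The likelihood terms use square windows of $k\le N^a$ sites, where $a=a(\alpha)>0$ is small. We show that $k=(\log N)^{4/(4-\alpha)}$ is a threshold with a sharp exponent. Below it, translation-invariant marginal, conditional and Vecchia likelihoods cannot improve on the pairwise error $N^{-\alpha/4}$, and they share one non-Gaussian limit up to a deterministic factor. Above it, the block likelihood has error $o_{\P}(N^{-\alpha/4})$. Once $k$ exceeds a larger power of $\log N$, its error has exact order $k^{-1+\alpha/4}N^{-\alpha/4}$, and the same limit variable reappears with the opposite sign. The threshold is the block size at which the likelihood starts to detect the fractal interfaces of the canonical tessellation.
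\end{abstract}

\noindent\textit{AMS (2020):} 62G32, 62M30, 60G60, 60F05.

\section{Introduction}

The density of a max-stable field at $k$ sites is a sum over the partitions of these sites. Inference is therefore usually based on products of densities of small dimension, and the user must choose this dimension, called the order of the composite likelihood. A higher order costs more and is expected to be more accurate.

Chenavier and Robert \cite{CR} studied the orders two and three for one realization of a Brown--Resnick field on a fixed domain. With about $N$ sites, both give a scale estimator with error of order $N^{-\alpha/4}$, driven by local times on the interfaces between spectral functions. This raises the question of how large the order must be before the rate changes.

We answer this question for grid observations. Nothing is gained in rate up to a critical power of $\log N$, which we identify. We also find the exact rate and limit for much larger orders, including small powers of $N$. We begin with the related literature.

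\subsection{Gaussian random fields under fixed-domain asymptotics}

For a fractional Brownian surface of known smoothness, the scale can be estimated with error $N^{-1/2}$ from local increments \cite{ZS}. A likelihood theory for Gaussian fields on refined grids is developed in \cite{SW}. Composite likelihoods for Gaussian processes on an interval are studied in \cite{BBV,BL}, where inconsistency, slow rates and non-Gaussian limits are shown to occur for some criteria.

\subsection{Higher-order composite likelihoods for max-stable fields}

The pairwise likelihood was introduced for max-stable fields in \cite{PRS}. Triplewise likelihoods are considered in \cite{GMS,HD}, higher orders in \cite{CHG}, and the conditional approximation of Vecchia \cite{V} in \cite{HSZ}. These works report gains in efficiency as the order increases. For max-stable models their comparisons are numerical, and the supporting asymptotic theory keeps the sites fixed while the number of replications grows. The interpretation of the terms of the density through a latent partition, which we use throughout, comes from \cite{ST,DE,WT}.

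\subsection{Local times and max-stable fields}

Local times appear in high-frequency statistics of fractional Brownian motion and of its absolute value \cite{PR,JNP}, and in power variations of one-dimensional Brown--Resnick processes \cite{R}. The maximum of two planar fractional Brownian fields is treated in \cite{CRb}. The closest work to ours is \cite{CR}, which relates pairwise and triplewise scores on a Poisson--Delaunay triangulation to the canonical tessellation of \cite{DK}. Its method is to expand a score of fixed dimension around the Gaussian score. When the dimension grows, that expansion eventually fails on the very blocks that determine the limit.

\subsection{Contributions of the paper}

Let $\eta$ be a planar Brown--Resnick field with unit Fr\'echet margins and semi-variogram $\sigma_0^2\|x\|^\alpha/2$, where $\alpha\in(0,1)$ is known. Let $L$ be the total local time of its interfaces in the observation square $\mathbf C$, and put
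\[
\mathcal L=2L-\int_{\mathbf C}\frac{dx}{\eta(x)},\qquad \beta_*=\frac4{4-\alpha}.
\]
Consider the product of the densities of all square blocks of $k$ grid sites, with $k\le N^a$ for a small $a=a(\alpha)>0$. Theorem \ref{th:main} shows that its maximizer satisfies
\[
\frac{N^{\alpha/4}(\widehat\sigma_N^2-\sigma_0^2)}{\sigma_0^3}=
\begin{cases}
-\frac{2}{3\sqrt\pi}\,b_N\{\mathcal L+o_{\P}(1)\}, & k\le(\log N)^\beta,\ \beta<\beta_*,\\[2pt]
o_{\P}(1), & k\ge(\log N)^\beta,\ \beta>\beta_*,\\[2pt]
+\frac{M}{\sqrt2}\,k^{-1+\alpha/4}\{\mathcal L+o_{\P}(1)\}, & k\ge(\log N)^{\beta_1}.
\end{cases}
\]
Here $b_N$ is explicit and lies between two positive constants, $\beta_1$ depends only on $\alpha$, and $M$ is the expected maximum of a standard fractional Brownian field on the unit square. The first line, with $b_N$ bounded below, also holds for the consistent root of any translation-invariant marginal or conditional criterion whose terms fit in such blocks.

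The threshold has a simple explanation. For $k=N^{o(1)}$, a block is crossed by an interface with probability $N^{-\alpha/4+o(1)}$. Its likelihood therefore needs evidence of order $\log N$ before it prefers two spectral functions to one. An interface passes near about $k^{1-\alpha/4}$ sites, and we prove that this is also the amount of evidence it provides, up to logarithmic factors. The upper bound counts sign patterns. The lower bound uses a scan statistic, in the spirit of \cite{ACHZ,ABLV}, together with a proof that interfaces are very unlikely to be thin.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:local} studies local functionals of the field and blocks crossed by an interface. Section \ref{sec:CL} gives the results on estimators. Proofs and technical lemmas are in Sections \ref{sec:proofs} and \ref{sec:lemmas} of the Supplementary material.

\section{Preliminaries}\label{sec:prel}

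\subsection{Brown--Resnick random fields and the sampling scheme}

Set $H=\alpha/2\in(0,1/2)$. Let $W$ be the centered Gaussian field on $\R^2$ with $W(0)=0$ and $\Var\{W(x)-W(y)\}=\|x-y\|^{2H}$. Let $W',W^{(1)},W^{(2)},\dots$ be independent copies of $W$, and let $\xi_1>\xi_2>\cdots$ be an independent Poisson process with intensity $e^{-\xi}d\xi$. Define
\[
Z_i(x)=\xi_i+\sigma_0W^{(i)}(x)-\sigma_0^2\gamma(x),\qquad
\gamma(x)=\tfrac12\|x\|^\alpha,\qquad X=\log\eta=\bigvee_{i\ge1}Z_i .
\]
The field $\eta$ is stationary \cite{KSH}, so we may take $\mathbf C=[1,2]^2$. The true scale $\sigma_0$ lies in the interior of a compact interval $\mathrm S\subset(0,\infty)$.

We observe $X$ on $\mathbf C\cap\delta\Z^2$, where $\delta=1/n$ and $N=n^2$. Let $B\subset\Z^2$ be a square of $k=m^2$ sites containing $0$, with $m=m_N\ge2$. We write $\Av$ for the average over the grid points $x$ such that $x+\delta B\subset\mathbf C$. The normalized increments at $x$ are
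\[
u^x=\Big(\frac{X(x+\delta j)-X(x)}{\e}\Big)_{j\in B},\qquad \e=\sigma_0\delta^H=\sigma_0N^{-\alpha/4}.
\]

Put $\m=m+\log n$ and $K=(\log\m)^2$. The notation $O^*(y)$ stands for $O(\m^Cy)$ with an exponent $C$ that depends only on $\alpha$. The notation $O(n^{-\infty})$ means $O(n^{-p})$ for every $p$, and similarly for $O(\m^{-\infty})$. Throughout the paper,
\begin{equation}\label{eq:a}
k\le N^a .
\end{equation}
The constant $a=a(\alpha)\in(0,1/4)$ is chosen so that each of the finitely many factors $\m^C$ in the proofs is negligible against each of the finitely many positive powers of $n$ with which it is compared. Positive constants $c,C$ may change from line to line, and $N$ is assumed large.

\subsection{Gaussian scores}

Let $0\in A\subset B$. We write $W_j$ for $W(j)$, and $\varphi_A$ for the density of $(W_j)_{j\in A\setminus\{0\}}$. We extend $\varphi_A$ to $\R^A$ by invariance under the addition of constants. Then $\varphi_A$ is proportional to $e^{-Q_A/2}$, where $Q_A(u)=u^\top\Lambda_Au$ and $\Lambda_A\mathbf 1=0$. The associated bilinear form is $Q_A(\cdot,\cdot)$. The Gaussian score for the logarithm of the scale is
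\[
S_A(u)=Q_A(u)-(|A|-1).
\]
Let $W^*$ be a standard fractional Brownian field with Hurst index $3H/2$. We shall use the constants
\begin{gather*}
\tau_A=\E Q_A(W^*)=-\frac12\sum_{i,j\in A}(\Lambda_A)_{ij}\|i-j\|^{3H},\qquad \kappa=\frac2{3\sqrt\pi},\\
M_A=\E\max_AW,\qquad M=\E\max_{[0,1]^2}W .
\end{gather*}

\subsection{Local time}

Let $\Gamma(x)$ be the difference between the two largest values among the $Z_i(x)$.

\begin{proposition}\label{pr:L}
The limit $2L=\lim_{h\downarrow0}h^{-1}|\{x\in\mathbf C:\Gamma(x)\le h\}|$ exists in probability, and
\[
\e^{-1}\Av\I\{\Gamma(x)\le\e\}\toP2L .
\]
The law of $\mathcal L=2L-\int_{\mathbf C}\eta(x)^{-1}dx$ has no atom.
\end{proposition}

The variable $L$ is the aggregated local time of \cite{CR}. For $J\ge3$ and $T>0$, consider the event that $|X|\le T$ on $\mathbf C$ and $Z_i\le X-1$ on $\mathbf C$ for all $i>J$. Since $\E\exp(\sigma_0\max_{\mathbf C}W)<\infty$, only finitely many $Z_i$ exceed a given level on $\mathbf C$. The probability of this event therefore tends to one as $J,T\to\infty$. To prove a convergence in probability, we may thus assume $|X|\le T$, keep only $Z_1,\dots,Z_J$, and condition on $\xi_1,\dots,\xi_J$. We call this the \emph{$J$-model}. Multiplicative constants may depend on $J$, $T$ and these $\xi_i$, but exponents do not.

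\section{Local functionals of a Brown--Resnick random field}\label{sec:local}

\subsection{Limit behaviour of spatial averages}

For a measurable function $F=F_N$ on $\R\times\R^B$, define
\[
\bar F(t)=\E F(t,W),\qquad
c_F(t)=\int_0^\infty\E\big[F\{t,W\vee(W'-g)\}-F(t,W)\big]\,dg .
\]
The first quantity is the contribution of one spectral function. The second measures the effect of a competitor at normalized distance $g$ below it.

\begin{proposition}\label{pr:LLN}
Assume that $F=O^*(1)$ and that $F(t,\cdot)=0$ for $|t|>T$. The following bounds hold in the $J$-model.
\begin{enumerate}[(i)]
\item $\E\big|\Av\{F(X(x),u^x)-\bar F(X(x))\}\big|=O^*(\delta^{H/4})$.
\item Suppose also that $\E|F(t,W)-P(W)|=O^*(\e)$ uniformly in $|t|\le T$, where $P=q-\E q(W)$ for a quadratic form $q$ with coefficients $O^*(1)$. Then, with $\iota=\min(H/4,1/2-H)$,
\[
\E\Big|\Av\big[F(X(x),u^x)-\bar F(X(x))-c_F(X(x))\I\{\Gamma(x)\le\e\}\big]\Big|=O^*(\e\delta^\iota).
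\]
\end{enumerate}
\end{proposition}

No smoothness of $F$ is needed, and the number of its arguments may grow.

\subsection{Blocks crossed by an interface}

Let $\mu$ be the product of the law of $(W,W')$ and Lebesgue measure for $g\in\R$. Put
\[
U=W\vee(W'-g),\qquad D=W'-W-g,\qquad E_A=\{D\text{ takes both signs on }A\}.
\]
Let $\nu_A$ be the restriction of $\mu$ to $E_A\cap\{g>0\}$. It is a finite measure, under which $U_0=0$. Denote by $p_2$ the density of $(U_j)_{j\in A\setminus\{0\}}$ under $\nu_A$. For $\theta>0$, set
\[
\pi_\theta=\frac{\varphi_A}{\varphi_A+\theta p_2}.
\]
This is the posterior probability that a single function produced the block, when interfaces have prior weight $\theta$. Define the \emph{interface coefficient}
\begin{equation}\label{eq:c}
c_A(\theta)=\nu_A\Big[\pi_\theta(U)S_A(U)+\{1-\pi_\theta(U)\}\{S_A(W)+S_A(W')\}-S_A(W)\Big].
\end{equation}
The phase transitions of the estimators come from the following result.

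\begin{theorem}\label{th:c}
Let $\alpha\in(0,1)$, $\beta_*=4/(4-\alpha)$, and assume \eqref{eq:a}. The following hold as $N\to\infty$, uniformly for $\theta/\delta^H$ in a compact subset of $(0,\infty)$.
\begin{enumerate}[(i)]
\item If $k\le(\log N)^\beta$ for some $\beta<\beta_*$, then $c_A(\theta)=-\kappa\tau_A+o(1)$, uniformly in $A$.
\item If $k\ge(\log N)^\beta$ for some $\beta>\beta_*$, then $c_B(\theta)=o(k)$.
\item There is $\beta_1=\beta_1(\alpha)>\beta_*$ such that $c_B(\theta)\sim Mk^{\alpha/4}/\sqrt2$ if $k\ge(\log N)^{\beta_1}$.
\end{enumerate}
\end{theorem}

\section{Composite likelihoods of growing order}\label{sec:CL}

\subsection{Objective functions}

Let $f_A(\cdot\,;\sigma)$ be the density of $(X(x+\delta j))_{j\in A}$ when the scale is $\sigma$. A \emph{scheme} is a family of weights $w_{A,A'}\ge0$ with sum one, indexed by the pairs of sets with $0\in A'\subsetneq A\subset B$. It may depend on $N$. Its composite log-likelihood is
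\[
\ell_N(\sigma)=\Av\sum_{A,A'}w_{A,A'}\log\frac{f_A\{X(x+\delta A);\sigma\}}{f_{A'}\{X(x+\delta A');\sigma\}} .
\]
A scheme is \emph{marginal} if it only uses $A'=\{0\}$. Since $f_{\{0\}}$ does not depend on $\sigma$, marginal schemes include the pairwise, triplewise and truncated higher-order likelihoods. The \emph{block scheme} puts all its weight on $(B,\{0\})$. A pair with $|A\setminus A'|=1$ gives a Vecchia likelihood with a translation-invariant conditioning set, without its boundary terms. We put
\[
q_N=\sum w_{A,A'}(|A|-|A'|),\qquad b_N=\frac1{q_N}\sum w_{A,A'}(\tau_A-\tau_{A'}).
\]

\subsection{Asymptotic score functions}

Write $\partial=\sigma\,d/d\sigma$ and $\mathcal U=\{u\in\R^A:u_0=0,\ \|u\|_\infty\le\m^3\}$. Let $l_A(\sigma;t,u)=\log f_A(t+\e u;\sigma)$ for $|t|\le T$ and $u\in\mathcal U$, and let $l_A=0$ otherwise. The truncated score is $F_A=\partial l_A(\sigma_0;\cdot,\cdot)$.

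\begin{proposition}\label{pr:score}
Let $\theta=\e e^{-t}$. Uniformly in $|t|\le T$ and in $A$ with $|A|\ge2$:
\begin{enumerate}[(i)]
\item $\partial^pl_A(\sigma;t,u)=O^*(1)$ for $p=1,2,3$, uniformly in $\sigma\in\mathrm S$ and $u$;
\item $\E|F_A(t,W)-S_A(W)|=O^*(\e)$ and $\E\,\partial^2l_A(\sigma_0;t,W)=-2(|A|-1)+O^*(\e)$;
\item $c_{F_A}(t)=c_A(\theta)+O^*(\e)$ and $\bar F_A(t)=-\theta c_{F_A}(t)+O^*(\e^2)$;
\item $\E\{l_A(\sigma;t,W)-l_A(\sigma_0;t,W)\}\le-c(\sigma-\sigma_0)^2+O^*(\e)$ for $\sigma\in\mathrm S$.
\end{enumerate}
\end{proposition}

\subsection{Asymptotic properties of the estimators and discussion}

\begin{theorem}\label{th:main}
Let $\alpha\in(0,1)$ be known and let $\beta_*=4/(4-\alpha)$. There are constants $a>0$ and $\beta_1>\beta_*$, depending only on $\alpha$, such that the following holds for every sequence of schemes with $k\le N^a$.

With probability tending to one, $\ell_N$ has exactly one critical point $\widehat\sigma_N$ in the interval $|\log(\sigma/\sigma_0)|\le N^{-\alpha/80}$. It is a local maximizer, and for marginal schemes it is the global maximizer over $\mathrm S$. Moreover:
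\begin{enumerate}[(i)]
\item If $k\le(\log N)^\beta$ for some $\beta<\beta_*$, then
\[
\frac{N^{\alpha/4}}{b_N}\,(\widehat\sigma_N^2-\sigma_0^2)\toP-\frac{2\sigma_0^3}{3\sqrt\pi}\,\mathcal L .
\]
One has $b_N\ge c(\alpha)>0$ for every scheme, and $b_N\le C(\alpha)$ for the block scheme.
\item For the block scheme, if $k\ge(\log N)^\beta$ for some $\beta>\beta_*$, then
\[
N^{\alpha/4}(\widehat\sigma_N^2-\sigma_0^2)\toP0 .
\]
\item For the block scheme, if $k\ge(\log N)^{\beta_1}$, then
\[
k^{1-\alpha/4}N^{\alpha/4}(\widehat\sigma_N^2-\sigma_0^2)\toP\frac{M\sigma_0^3}{\sqrt2}\,\mathcal L .
\]
\end{enumerate}
\end{theorem}

We make four comments on this theorem.

First, $\mathcal L\ne0$ almost surely, so the rates in (i) and (iii) are exact. For a conditional scheme, any other local maximizer lies outside the interval in the theorem. No choice of maximizer can therefore have error $o_{\P}(N^{-\alpha/4})$ under the assumption of (i).

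Second, $\beta_*>1$. The block density is built from one integral for each non-empty subset of $B$. When the rate starts to improve, the number of these integrals already exceeds every power of $N$.

Third, the change of sign reflects a change in how the data are read. An interface reduces the mean squared increments of a maximum. A small block attributes this to a smaller scale, so an excess of interfaces pushes the estimator down. A large block recognizes the interface and no longer makes this mistake. Since interfaces are more frequent when the scale is large, an excess of them now pushes the estimator up.

Finally, for pairs and triples, (i) is the grid counterpart of the scale result of \cite{CR}, with one difference. There $L$ is centered by $\E L$, whereas here it is centered by the random variable $\frac12\int_{\mathbf C}\eta^{-1}$. The correction to the Gaussian score is proportional to $1/\eta(x)$, as in Proposition 4 of \cite{CR}, and the spatial average of $1/\eta$ remains random on a fixed domain. The same centering appears to be needed for the Poisson--Delaunay design. Our proofs do not use the limit theorems of \cite{CR}.

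\section{Conclusion}

For the scale of a densely observed Brown--Resnick field with known $\alpha\in(0,1)$, raising the order improves the rate only when a block is large enough to reveal an interface. This happens at $(\log N)^{4/(4-\alpha)}$ sites, up to an arbitrarily small change in the exponent. From a larger power of $\log N$ up to a small power of $N$, the gain is of order $k^{1-\alpha/4}$ and the limit is still non-Gaussian.

Several questions remain open. We have no exact rate between $(\log N)^{\beta_*}$ and $(\log N)^{\beta_1}$, and we have not optimized $a$ or $\beta_1$. Extrapolating (iii) suggests that the error $N^{-1/2}$ is reached at $k=N^{(2-\alpha)/(4-\alpha)}$, but we do not prove this. Unknown smoothness, the range $\alpha\ge1$ and irregular designs are not treated.

\begin{thebibliography}{99}\small
\bibitem{ABLV} E. Arias-Castro, S. Bubeck, G. Lugosi and N. Verzelen. Detecting Markov random fields hidden in white noise. arXiv:1504.06984.
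\bibitem{ACHZ} E. Arias-Castro, E. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.
\bibitem{BBV} F. Bachoc, M. Bevilacqua and D. Velandia. Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. \emph{J. Multivariate Anal.} 174, 2019.
\bibitem{BL} F. Bachoc and A. Lagnoux. Fixed-domain asymptotic properties of maximum composite likelihood estimators for Gaussian processes. \emph{J. Statist. Plann. Inference} 209, 2020.
\bibitem{CHG} S. Castruccio, R. Huser and M. Genton. High-order composite likelihood inference for max-stable distributions and processes. \emph{J. Comput. Graph. Statist.} 25, 2016.
\bibitem{CR} N. Chenavier and C. Y. Robert. Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.
\bibitem{CRb} N. Chenavier and C. Y. Robert. Limit theorems for squared increment sums of the maximum of two isotropic fractional Brownian fields under fixed-domain asymptotics. arXiv:2502.12184.
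\bibitem{DE} C. Dombry and F. \'Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{DK} C. Dombry and Z. Kabluchko. Random tessellations associated with max-stable random fields. \emph{Bernoulli} 24, 2018.
\bibitem{GH} D. Geman and J. Horowitz. Occupation densities. \emph{Ann. Probab.} 8, 1980.
\bibitem{GMS} M. Genton, Y. Ma and H. Sang. On the likelihood function of Gaussian max-stable processes. \emph{Biometrika} 98, 2011.
\bibitem{HD} R. Huser and A. C. Davison. Composite likelihood estimation for the Brown--Resnick process. \emph{Biometrika} 100, 2013.
\bibitem{HSZ} R. Huser, M. L. Stein and P. Zhong. Vecchia likelihood approximation for accurate and fast inference in intractable spatial extremes models. arXiv:2203.05626.
\bibitem{JNP} A. Jaramillo, I. Nourdin and G. Peccati. Approximation of fractional local times: zero energy and derivatives. \emph{Ann. Appl. Probab.} 31, 2021.
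\bibitem{KSH} Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2009.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{PRS} S. Padoan, M. Ribatet and S. Sisson. Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105, 2010.
\bibitem{Pitt} L. D. Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27, 1978.
\bibitem{PR} M. Podolskij and M. Rosenbaum. Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208.
\bibitem{R} C. Y. Robert. Power variations for a class of Brown--Resnick processes. \emph{Extremes} 23, 2020.
\bibitem{SW} A. B. Simas and J. Wallin. Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.
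\bibitem{ST} A. Stephenson and J. Tawn. Exploiting occurrence times in likelihood inference for componentwise maxima. \emph{Biometrika} 92, 2005.
\bibitem{V} A. V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. B} 50, 1988.
\bibitem{WT} J. Wadsworth and J. Tawn. Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. \emph{Biometrika} 101, 2014.
\bibitem{ZS} Z. Zhu and M. L. Stein. Parameter estimation for fractional Brownian surfaces. \emph{Statist. Sinica} 12, 2002.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:L}}

We work in the $J$-model. Let $x\ne y$ belong to $\mathbf C$ and put $d=\|x-y\|$. By \eqref{eq:lnd} below, the covariance matrix of
\begin{equation}\label{eq:levels}
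\big(Z_i(x),\ d^{-H}\{Z_i(y)-Z_i(x)\}\big)
\end{equation}
is bounded above and below, uniformly in $x,y$. The density $p^i_{xy}$ of $(Z_i(x),Z_i(y))$ therefore satisfies
\begin{equation}\label{eq:pxy}
p^i_{xy}\le Cd^{-H},\qquad \|\nabla p^i_{xy}\|\le Cd^{-2H}.
\end{equation}

Put $Z_{ij}=\max_{l\ne i,j}Z_l$. Outside an event of probability $O(h^2)$,
\[
\I\{\Gamma(x)\le h\}=\sum_{i\ne j}\I\{Z_i(x)>Z_{ij}(x),\ 0<Z_i(x)-Z_j(x)\le h\}.
\]
Fix $(i,j)$ and condition on the continuous function $Z_{ij}$. The expected product of the corresponding indicators at $(x,h)$ and $(y,h')$, divided by $hh'$, is
\[
\int_{t>Z_{ij}(x)}\int_{t'>Z_{ij}(y)}\int_{[0,1]^2}p^i_{xy}(t,t')\,p^j_{xy}(t-hg,t'-h'g')\,dg\,dg'\,dt'\,dt .
\]
This is at most $Cd^{-H}$. As $h,h'\to0$, it converges to a continuous function of $(x,y)$, locally uniformly off the diagonal. Diagonal terms contribute $O(1/(N\e))$ to the second moment of the normalized grid average. Hence the second and mixed moments of the normalized integrals and grid averages all have the same limit, and these variables converge in $L^2$ to a common limit.

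Now let the $\xi_i$ be random again, and condition on the $W^{(i)}$ and on the differences $\xi_i-\xi_1$, $i\le J$. Then $L$ is fixed, $\int_{\mathbf C}e^{-X}$ is a fixed positive multiple of $e^{-\xi_1}$, and $\xi_1$ has a density. So $\mathcal L$ has no atom when $J$ functions are kept. Letting $J\to\infty$ ends the proof.

\subsection{Proof of Proposition \ref{pr:LLN}}

\step{Step 1. Levels and increments are almost independent.}
Let $V_i^x=(\{Z_i(x+\delta j)-Z_i(x)\}/\e)_{j\in B}$. It has the covariance of $W$ and mean $O^*(\delta^{1-H})$. With probability $1-O(n^{-\infty})$, all coordinates of all these vectors are at most $\m^2$ in absolute value.

Call $(x,y)$ \emph{far} if $d=\|x-y\|\ge\delta^{1/2}$. The other pairs, called \emph{near}, form a proportion $O(\delta)$ of all pairs. For a far pair, put $\varrho=(\delta/d)^H\le\delta^{H/2}$. The variogram shows that the covariances of $V_i^x$ and $V_i^y$ with \eqref{eq:levels} are $O^*(\varrho)$. Those of $V_i^x$ with $V_i^y$ are $O^*((\delta/d)^{2-2H})=O^*(\varrho^2)$. Also $\|\Lambda_B\|\le C$ by Lemma \ref{le:gauss}. Comparing Gaussian densities, we find that $(Z_i(x),Z_i(y),V_i^x,V_i^y)$ has density
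\begin{equation}\label{eq:fact}
p^i_{xy}(z,z')\,\varphi_B(v)\,\varphi_B(v')\,\{1+O^*(\varrho)\}
\end{equation}
on the set where its standardized coordinates are at most $\m^3$ in absolute value. The complement has probability $O(n^{-\infty})$ under both the true law and the product law. The analogous statement at one site holds with $\varrho=\delta^H$.

\step{Step 2. Decomposition according to the leading spectral functions.}
Let $I_i(x)$ be the indicator of $\{X(x)=Z_i(x),\ |Z_i(x)|\le T\}$, and put $g_{ij}(x)=\{Z_i(x)-Z_j(x)\}/\e$. Define
\begin{align*}
\widetilde F(t,v)&=F(t,v)-P(v)-\bar F(t),\\
\Psi(t,g,v,v')&=\big[F\{t,v\vee(v'-g)\}-F(t,v)\big]\I\{0<g\le2\m^2\}-c_F(t)\I\{0<g\le1\}.
\end{align*}
The probability that three of the $Z_i(x)$ lie within $2\e\m^2$ of each other is $O^*(\e^2)$. Up to an error $O^*(\e^2)$ in $L^1$, the quantity averaged in (ii) is thus
\begin{equation}\label{eq:dec}
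\sum_iI_i(x)\Big[P(V_i^x)+\widetilde F(Z_i(x),V_i^x)+\sum_{j\ne i}\Psi(Z_i(x),g_{ij}(x),V_i^x,V_j^x)\Big].
\end{equation}

\step{Step 3. Second moments.}
We bound the second moment of the average of each term in \eqref{eq:dec}.

Consider the term with $P$ and a far pair. Condition on the other functions and on the standardized version $z^*$ of \eqref{eq:levels}; this determines $I_i(x)I_i(y)$. The vector $(V_i^x,V_i^y)$ then has mean $O^*(\varrho(1+\|z^*\|))$, and its covariance differs from that of $(W,W')$ by $O^*(\varrho^2)$. Since $P$ is centered and even, Wick's formula bounds the conditional mean of $P(V_i^x)P(V_i^y)$ by $O^*(\varrho^4(1+\|z^*\|)^4)$. The function $d^{-4H}$ is integrable. Adding the near pairs, the second moment is $O^*(\delta+\delta^{4H})$.

The variable $\widetilde F(t,W)$ is centered, and its first two absolute moments are $O^*(\e)$. By \eqref{eq:fact}, a far pair contributes $O^*(\varrho\e^2)$. By the Cauchy--Schwarz inequality, a near pair contributes $O^*(\e)$. The second moment is $O^*(\delta\e+\delta^{H/2}\e^2)$.

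For the term with $\Psi$, a near pair again contributes $O^*(\e)$. For a far pair, condition on the functions other than $Z_i,Z_j$, and apply \eqref{eq:fact} to $Z_i$ and $Z_j$. By \eqref{eq:pxy}, the error is $O^*(\varrho\e^2d^{-H})$. With $\bar\Psi(t,g)=\E\Psi(t,g,W,W')$, the main term is
\[
\e^2\int\I\{t>Z_{ij}(x),\,t'>Z_{ij}(y)\}\,\bar\Psi(t,g)\bar\Psi(t',g')\,p^i_{xy}(t,t')\,p^j_{xy}(t-\e g,t'-\e g')\,dg\,dg'\,dt\,dt' .
\]
Replacing the last density by $p^j_{xy}(t,t')$ costs $O^*(\e^3d^{-2H})=O^*(\varrho\e^2d^{-H})$. What remains is $O(n^{-\infty})$, because $\int\bar\Psi(t,g)\,dg=O(n^{-\infty})$ by the definition of $c_F$. The second moment is again $O^*(\delta\e+\delta^{H/2}\e^2)$. This proves (ii).

For (i), the event $\{\Gamma(x)\le2\e\m^2\}$ has probability $O^*(\e)$, so it suffices to average $I_i(x)\{F(Z_i(x),V_i^x)-\bar F(Z_i(x))\}$. By \eqref{eq:fact}, this average has second moment $O^*(\delta+\delta^{H/2})$.

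\subsection{Proof of Theorem \ref{th:c}}\label{sec:pfc}

We call an event \emph{negligible} if its intersection with $E_B$ has $\mu$-measure $O(\m^{-\infty})$. An event that depends only on $(W,W')$ and has probability $O(\m^{-\infty})$ is negligible. By the Cauchy--Schwarz inequality, negligible events can be ignored when integrating a function whose $L^2$ norm on $E_B$ is $O^*(1)$.

\step{Step 1. Two formulas for the coefficient.}
Exchanging $W$ and $W'$ while changing the sign of $g$ preserves $\mu$ and shifts $U$ by a constant. For functionals invariant under this exchange, $\nu_A[\,\cdot\,]=\frac12\mu[\,\cdot\,;E_A]$.

The field $G=W+W'$ is independent of $D$, and $U=(G-g+|D|)/2$. Every quadratic form $q$ that is invariant under the addition of constants therefore satisfies
\begin{equation}\label{eq:q}
q(U)=\tfrac12q(W)+\tfrac12q(W')+\tfrac12q(G,|D|)+\tfrac14\{q(|D|)-q(D)\}.
\end{equation}
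For $q(u)=(u_i-u_j)^2$, the last term is $-(D_iD_j)^-$, where $y^-=\max(-y,0)$. Moreover,
\begin{equation}\label{eq:cube}
\int_\R\{(D_i-y)(D_j-y)\}^-dy=\tfrac16|D_i-D_j|^3 ,
\end{equation}
and the right-hand side has mean $2\kappa\|i-j\|^{3H}$. Since $Q_A(u)=-\frac12\sum(\Lambda_A)_{ij}(u_i-u_j)^2$, we get
\[
\nu_A[S_A(U)-S_A(W)]=\frac12\int_\R\E S_A(U)\,dg=-\kappa\tau_A .
\]
Next, $S_A$ is the score for the logarithm of the scale. Hence
\[
\nu_A[S_A(W')]=\E\big[S_A(W')\max_A(W'-W)\big]=\frac d{ds}\Big|_{s=1}\sqrt{1+s^2}\,M_A=\frac{M_A}{\sqrt2}.
\]
With $\Delta_A=S_A(W)+S_A(W')-S_A(U)$, definition \eqref{eq:c} becomes
\begin{equation}\label{eq:two}
c_A(\theta)=-\kappa\tau_A+\nu_A[\{1-\pi_\theta(U)\}\Delta_A]=\frac{M_A}{\sqrt2}-\nu_A[\pi_\theta(U)\Delta_A].
\end{equation}
The $L^2(\nu_A)$ norm of $\Delta_A$ is $O^*(1)$.

\step{Step 2. Proof of (i).}
Put $\Xi=K^5m^{2-H}=K^5k^{1/\beta_*}$. Under the assumption of (i), $\Xi=o(\log n)$ and $\m=O(\log n)$. By Lemma \ref{le:energy}(ii), we have $1-\pi_\theta(U)\le\theta e^{2\Xi}\le n^{-H/2}$ outside a set of $\nu_A$-measure $O(\m^{-\infty})$. The first formula in \eqref{eq:two} gives (i).

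\step{Step 3. Proof of (ii).}
From now on $A=B$, and we drop this index. Let $R$ and $\mathcal D$ be given by Lemma \ref{le:detect}. Since $\pi_\theta p_2\le\varphi/\theta$,
\begin{equation}\label{eq:det}
\nu[\pi_\theta(U);\,U\in\mathcal D]\le\theta^{-1}\P(W\in\mathcal D)=O(n^{-\infty}).
\end{equation}

Outside a negligible event, $|S(W)|$ and $|S(W')|$ are at most $Km$, and $|Q(|D|)-Q(D)|\le4\Xi$ by Lemma \ref{le:energy}(i). Given $D$, the variable $Q(G,|D|)$ is centered Gaussian with variance $2Q(|D|)$, which is $O(m^2+\Xi)$ outside a negligible event. So \eqref{eq:q} gives $|\Delta|\le C\Xi$ outside a negligible event.

If $U\notin\mathcal D$, Lemma \ref{le:detect} forces $g$ to be within $KR^H$ of the maximum or the minimum of $W'-W$ on $B$. This event has $\mu$-measure $O(KR^H)$. Thus
\[
|\nu[\pi_\theta(U)\Delta]|\le C\Xi KR^H+o(1)=CK^6(R/m)^Hk+o(1).
\]
Under the assumption of (ii), $K=O((\log m)^2)$ and $R\le m^{1-c}$, so this is $o(k)$. Self-similarity gives $M_B\sim Mm^H=Mk^{\alpha/4}$. The second formula in \eqref{eq:two} gives (ii).

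\step{Step 4. Proof of (iii).}
It is enough to show that
\begin{equation}\label{eq:goal}
|\nu[\pi_\theta(U)\Delta]|\le(\log n)^Cm^{H-H^2/4}.
\end{equation}
Both $K$ and $R$ are bounded by powers of $\log n$. Put $I=\{j\in B:D_j>0\}$ and $E'=\{1\le|I|\le R^2\}$. By \eqref{eq:det}, Lemma \ref{le:detect}, the symmetry of Step 1 and the inequality $2R^2<k$,
\[
\nu[\pi_\theta(U)\Delta]=\mu[\pi_\theta(U)\{S(W)-S(U)\};E']+\mu[\pi_\theta(U)S(W');E']+o(1).
\]

Let $\Theta$ be the set of the $R^2+1$ sites of $B$ where $D$ is largest. It does not depend on $g$. The maximizer of $D$ lies in a square of $(R+1)^2$ sites of $B$. On the event (R1) of Lemma \ref{le:reg}, it follows that
\begin{equation}\label{eq:top}
\max_BD-\min_\Theta D\le CKR^H .
\end{equation}
On this event, $E'$ confines $g$ to an interval of length $CKR^H$, and implies $D^+\le CKR^H$.

We have $U=W+D^+$, so $S(U)-S(W)=2Q(W,D^+)+Q(D^+)$. Here $\|\Lambda\|\le C$, and each $(\Lambda W)_j$ has variance $\Lambda_{jj}\le C$. The first integral is therefore at most $(\log n)^C$ in absolute value.

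For the second integral, condition on $W$ and put $y=W'-g$, which has Lebesgue density $\varphi$ on $\R^B$. Fix the set $I$ and a site $i=i(I)\in I$. Then
\[
S(y)=\sum_{j\ne i}\{(y_j-y_i)(\Lambda y)_j-1\}.
\]
For $j\notin I$, the coordinate $y_j$ ranges over $(-\infty,W_j]$, and $U$ does not depend on it. Moreover,
\[
\int_{-\infty}^{W_j}\{(y_j-y_i)(\Lambda y)_j-1\}\varphi(y)\,dy_j=-(y_j-y_i)\varphi(y)\big|_{y_j=W_j}.
\]
On the hyperplane $\{y_j=W_j\}$, the function $\varphi$ is the probability density of $W'-W'_j+W_j$. The remaining constraints say that $I=\{l:D_l>D_j\}$. For given $(W,W')$, at most $R^2$ pairs $(I,j)$ satisfy them, and for these pairs $i,j\in\Theta$. So the terms with $j\notin I$, summed over $I$, contribute at most
\[
R^2\,\E\max_{i,j\in\Theta}|W'_i-W'_j| .
\]
There are at most $R^2$ terms with $j\in I$, and $I\subset\Theta$. Outside a negligible event, each of them is at most $1+K\max_{i,j\in\Theta}|W'_i-W'_j|$ in absolute value, and $g$ ranges over an interval of length $CKR^H$. Using (R1), we conclude that
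\begin{equation}\label{eq:diam}
|\nu[\pi_\theta(U)\Delta]|\le(\log n)^C\{1+\E(\operatorname{diam}\Theta)^H\}.
\end{equation}

Put $\rho=\lceil m^{1-H/4}\rceil$ and take the functions $\psi_z$ of Lemma \ref{le:gauss}. Suppose that $\operatorname{diam}\Theta>10\rho$ and that \eqref{eq:top} holds. Then, for one of $O(m^{H/2})$ values of $z$, the maxima of $D$ over $B\cap\rho(z+[0,1]^2)$ and over $B\setminus\operatorname{supp}\psi_z$ differ by at most $CKR^H$. By Lemma \ref{le:gauss}(ii), this difference contains an independent Gaussian summand with standard deviation $c_0\rho^H$. Hence
\[
\P(\operatorname{diam}\Theta>10\rho)\le Cm^{H/2}KR^H\rho^{-H}+O(\m^{-\infty})\le(\log n)^Cm^{-H/4}.
\]
Thus $\E(\operatorname{diam}\Theta)^H\le(\log n)^Cm^{H-H^2/4}$. With \eqref{eq:diam}, this proves \eqref{eq:goal}.

\subsection{Proof of Proposition \ref{pr:score}}

We drop the index $A$, and write $\gamma$ for the vector $(\gamma(j))_{j\in A}$.

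\step{Step 1. The exact density.}
The exponent measure of $(X(\delta j))_{j\in A}$ has a Lebesgue density. Up to a factor free of $\sigma_0$, it is
\begin{equation}\label{eq:int}
\e^{-(|A|-1)}\exp\{-z_0-Q(z)/(2\e^2)-Q(\gamma,z)-\e^2Q(\gamma)/2\}.
\end{equation}
In the coordinates $z=t+\e y$, it becomes $\theta\lambda_\e(y)$, where $\lambda_\e(y)=e^{-\e y_0}\varphi(y+\e\gamma)$. For non-empty $I\subset A$, let $h^\e_I(u)$ be the integral of $\lambda_\e$ over the fibre $\{y:y_I=u_I,\ y\le u\}$. Differentiating the distribution function $e^{-V}$ gives the usual formula \cite{DE,WT}
\begin{equation}\label{eq:dens}
f(t+\e u;\sigma_0)=\e^{-|A|}e^{-V}\sum_{j\ge1}\theta^jp^\e_j(u),\qquad
p^\e_j=\sum_{|\mathcal P|=j}\ \prod_{I\in\mathcal P}h_I^\e,
\end{equation}
where $\mathcal P$ runs over the partitions of $A$. With $v(u)=\E\max_A(W'-u)$, we have on $\mathcal U$
\begin{equation}\label{eq:V}
V-e^{-t}=\theta\int_{y_0<0,\ y\not\le u}\lambda_\e(y)\,dy
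=\theta\,\E\int_0^{\max_A(W'-\e\gamma-u)}e^{\e g}dg=\theta v(u)+O^*(\e^2).
\end{equation}
For another scale $\sigma$, replace $(\e,u)$ by $(\sigma\delta^H,\sigma_0u/\sigma)$.

Let $u\in\mathcal U$. Each fibre contains a unit cube with vertex $u$, on which $\lambda_\e\ge\varphi(0)e^{-\m^C}$. On the whole fibre, $Q(y)\ge(y_j-u_i)^2/\|j-i\|^{2H}$ for $i\in I$ and $j\notin I$. The probability law proportional to $\lambda_\e$ on the fibre therefore satisfies
\begin{equation}\label{eq:tail}
\P(\|y\|_\infty>s)\le e^{-s}\qquad\text{for }s\ge\m^{C},
\end{equation}
after increasing $C$. The same holds for $\lambda_0=\varphi$ and for every $\sigma\in\mathrm S$.

The derivative $\partial$ of the logarithm of \eqref{eq:int} is $S(y)-\e^2Q(\gamma)$. Its higher derivatives are linear in $Q(y)$ and $\e^2Q(\gamma)$. By \eqref{eq:tail}, the first three logarithmic derivatives of the term of each partition in \eqref{eq:dens} are $O^*(1)$. Differentiating the first integral of \eqref{eq:V} in the coordinates $z$ gives $\partial^pV=O^*(\e)$ for $p=1,2,3$. This proves (i).

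\step{Step 2. Reduction to one or two spectral functions.}
Put $p_j=p_j^0$. Then $p_1=\varphi$, and $p_2$ is the density defined in Section \ref{sec:local}. Draw a partition with $j$ blocks with probability proportional to $\prod h_I^0(u)$. Then draw a vector $y^I$ from the normalized restriction of $\varphi$ to the fibre of each block $I$. Let $s_j(u)$ be the mean of $\sum_IS(y^I)$. Thus $s_1=S$, and $s_2(u)$ is the conditional mean of $S(W)+S(W')$ given $U=u$ under $\nu$.

By \eqref{eq:tail}, on $\mathcal U$ we have $s_j=O^*(1)$, $p_j^\e=p_j\{1+O^*(\e)\}$ and
\begin{equation}\label{eq:post}
F(t,u)=\frac{\sum_j\theta^{j-1}p_j(u)s_j(u)}{\sum_j\theta^{j-1}p_j(u)}+O^*(\e).
\end{equation}
In a configuration counted by $p_j$, each of the $j-1$ functions that do not lead at $0$ exceeds the leading one somewhere. Hence $\int p_j\le\E v(W)^{j-1}/(j-1)!$, and
\begin{equation}\label{eq:mass}
\sum_{j\ge2}\theta^{j-1}\int p_j=O^*(\e),\qquad\sum_{j\ge3}\theta^{j-1}\int p_j=O^*(\e^2).
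\end{equation}

Let $\omega_2(u)$ and $\omega_3(u)$ be the total weights of the terms $j\ge2$ and $j\ge3$ in \eqref{eq:post}. The denominator there is at least $\varphi$ and at least $\theta p_2$. So \eqref{eq:mass} gives $\int\omega_2\varphi=O^*(\e)$ and $\int\omega_3p_2=O^*(\e)$. On $\mathcal U$,
\begin{gather*}
F=S+O^*(\e+\omega_2),\qquad \partial^2l=-2Q+O^*(\e+\omega_2),\\
F=\pi_\theta S+(1-\pi_\theta)s_2+O^*(\e+\omega_3).
\end{gather*}
The complement of $\mathcal U$ has mass $O(n^{-\infty})$ under $\varphi$ and $p_2$. This proves (ii). Since $c_F(t)=\int Fp_2-\int Fv\varphi$, it also proves the first part of (iii).

\step{Step 3. Centering.}
Let $f_\sigma(u\mid t)$ be the conditional density of $u^x$ given $X(x)=t$ under the scale $\sigma$, the normalization $\e$ being unchanged. On $\mathcal U$, we have $p_1^\e=\varphi\{1-\e Q(\gamma,\cdot)+O^*(\e^2)\}$. By \eqref{eq:dens}, \eqref{eq:V} and \eqref{eq:mass},
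\begin{equation}\label{eq:cond}
\int_{\mathcal U}\big|f_{\sigma_0}(\cdot\mid t)-\varphi\{1-\e Q(\gamma,\cdot)-\theta v\}-\theta p_2\big|=O^*(\e^2).
\end{equation}

Given $X(x)=t$, the vector $u^x$ is the maximum of $W-\e\gamma$ and of independent copies of it shifted down by the points of a Poisson process with intensity $\theta e^{\e g}dg$ on $(0,\infty)$. This description, and its analogue at the other scales, shows that $\int_{\mathcal U}f_\sigma(\cdot\mid t)=1-O(n^{-\infty})$ uniformly on $\mathrm S$. By (i), the second derivative of this integral is $O^*(1)$. Taylor's formula then shows that its first derivative at $\sigma_0$ is $O(n^{-\infty})$. The law of $X(x)$ does not depend on $\sigma$, so this derivative is $\int Ff_{\sigma_0}(\cdot\mid t)$. By \eqref{eq:cond},
\[
\bar F(t)-\e\,\E[F(t,W)Q(\gamma,W)]+\theta c_F(t)=O^*(\e^2).
\]
The expectation is $O^*(\e)$, by (ii) and because $S$ is even. This completes (iii).

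\step{Step 4. Identifiability.}
On $\mathcal U$, we have $f_{\sigma_0}(\cdot\mid t)\ge\varphi\{1-O^*(\e)\}$. Using $\log s\le2(\sqrt s-1)$, we bound the left-hand side of (iv) by
\[
-\int\big\{\sqrt{\varphi}-\sqrt{f_\sigma(\cdot\mid t)}\big\}^2+O^*(\e).
\]
The integral is at least the squared total variation distance between the two densities. By \eqref{eq:cond} at the scale $\sigma$, the density $f_\sigma(\cdot\mid t)$ is within $O^*(\e)$ of the law of $(\sigma/\sigma_0)W$ in this distance. Looking at one coordinate, that law is at distance at least $c|\sigma-\sigma_0|$ from the law of $W$. This proves (iv).

\subsection{Proof of Theorem \ref{th:main}}

We work in the $J$-model with $|X|\le T$. With probability tending to one, all the $u^x$ are bounded by $\m^2$, so the truncation in $l_A$ has no effect.

\step{Step 1. Linearization.}
By Proposition \ref{pr:score}(i) and (ii), Proposition \ref{pr:LLN}(ii) applies to $F=\sum w_{A,A'}(F_A-F_{A'})$. Using Proposition \ref{pr:score}(iii), we obtain
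\begin{equation}\label{eq:master}
\frac{\partial\ell_N(\sigma_0)}{\e}=\Av\Big[C_N(X(x))\Big\{\frac{\I\{\Gamma(x)\le\e\}}{\e}-e^{-X(x)}\Big\}\Big]+o_{\P}(1),
\end{equation}
where $C_N(t)=\sum w_{A,A'}\{c_A(\e e^{-t})-c_{A'}(\e e^{-t})\}=O^*(1)$ and $c_{\{0\}}=0$. In particular, $\partial\ell_N(\sigma_0)=O^*_{\P}(\e)$.

Proposition \ref{pr:LLN}(i) and Proposition \ref{pr:score}(ii) give $\partial^2\ell_N(\sigma_0)=-2q_N+O^*_{\P}(\delta^{H/4})$. Since $\partial^3\ell_N=O^*(1)$ and $q_N\ge1$, we have $\partial^2\ell_N=-2q_N\{1+o_{\P}(1)\}$ uniformly for $|\log(\sigma/\sigma_0)|\le\delta^{H/20}=N^{-\alpha/80}$. With probability tending to one, this interval therefore contains exactly one critical point. It is a local maximizer, and
\begin{equation}\label{eq:lin}
\widehat\sigma_N^2-\sigma_0^2=\frac{\sigma_0^2}{q_N}\,\partial\ell_N(\sigma_0)\{1+o_{\P}(1)\}.
\end{equation}

\step{Step 2. The global maximum.}
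For a marginal scheme, apply Proposition \ref{pr:LLN}(i) to $\sum w_{A,\{0\}}\{l_A(\sigma)-l_A(\sigma_0)\}$ at each point of a net of $\mathrm S$ with mesh $\delta^{H/8}$. The sum of the $L^1$ errors is $O^*(\delta^{H/8})$. By Proposition \ref{pr:score}(i) and (iv), uniformly on $\mathrm S$,
\[
\ell_N(\sigma)-\ell_N(\sigma_0)\le-c(\sigma-\sigma_0)^2+O^*_{\P}(\delta^{H/8}).
\]
Every global maximizer is thus within $O^*_{\P}(\delta^{H/16})=o_{\P}(\delta^{H/20})$ of $\sigma_0$, and so equals $\widehat\sigma_N$ with probability tending to one.

\step{Step 3. Bounds on $b_N$.}
Add the sites of $A\setminus A'$ to $A'$ one at a time. Adding a site $j$ increases the quadratic form by $(v\cdot u)^2/\Var(v\cdot W)$. Here $v\cdot W$ is the error of the best prediction of $W_j$ from the previous sites, with coefficients summing to one. Let $d\ge1$ be the distance from $j$ to these sites. Then $\Var(v\cdot W)\le d^{2H}$, while \eqref{eq:lnd} for $W^*$ gives $\Var(v\cdot W^*)\ge cd^{3H}$. Hence $\tau_A-\tau_{A'}\ge c(|A|-|A'|)$, and $b_N\ge c$.

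For the block scheme, apply Lemma \ref{le:gauss}(i) to $\chi W^*$, where $\chi$ equals one on $B$ and decreases linearly to zero over a distance $m$. This gives $\tau_B\le Cm^2(1+m^{3H-2})\le Ck$.

\step{Step 4. The three regimes.}
By Theorem \ref{th:c}, uniformly in $|t|\le T$,
\[
C_N(t)\sim-\kappa q_Nb_N,\qquad C_N(t)=o(k),\qquad C_N(t)\sim Mk^{\alpha/4}/\sqrt2
\]
in cases (i), (ii) and (iii) respectively. For the block scheme, $q_N=k-1$. Since $X$ is continuous, $\Av e^{-X(x)}\to\int_{\mathbf C}\eta^{-1}$. The three limits now follow from \eqref{eq:master}, \eqref{eq:lin}, Proposition \ref{pr:L} and $\e=\sigma_0N^{-\alpha/4}$.

\section{Technical lemmas}\label{sec:lemmas}

A \emph{contrast} is a finitely supported vector $v$ with sum zero. For an edge $e=(i,j)$ between nearest neighbours of $\Z^2$, we write $\nabla_eu=u_j-u_i$. An $s$-square is a square of $s\times s$ lattice sites. Negligible events are defined in Section \ref{sec:pfc}.

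\subsection{Fractional Brownian fields on the lattice}

For a contrast $v$ on $\Z^2$,
\[
\Var(v\cdot W)=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}|\widehat v|^2\,\Phi,\qquad
\Phi(\omega)=c_H\sum_{l\in\Z^2}\|\omega+2\pi l\|^{-2-2H}.
\]
Let $(\lambda_h)_{h\in\Z^2}$ be the Fourier coefficients of $1/\Phi$, and put $Q_\infty(u)=\sum\lambda_{i-j}u_iu_j$. Fix a smooth function $\psi$ equal to one on $[-1,2]^2$ and supported in $[-2,3]^2$. For $\rho>0$ and $z\in\Z^2$, put $\psi_z(x)=\rho^H\psi(x/\rho-z)$.

\begin{lemma}\label{le:gauss}
\begin{enumerate}[(i)]
\item We have $\sum\lambda_h=0$, and $\sum|\lambda_h|\|h\|^\varsigma<\infty$ for $0\le\varsigma<2$. For finitely supported $u$ on $\Z^2$,
\[
Q_A(u)\le Q_\infty(u)\le C\sum_e(\nabla_eu)^2 .
\]
In particular, $\|\Lambda_A\|\le C$.
\item There is $c_0>0$ with the following property. For any $\rho>0$ and any finite set $\mathcal Z\subset\Z^2$, the restriction of $W'-W$ to $B$ has, up to an additive constant, the law of $D^\circ+c_0\sum_{z\in\mathcal Z}\zeta_z\psi_z$. Here the $\zeta_z$ are independent standard Gaussian variables, independent of the Gaussian vector $D^\circ$.
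\item For any Hurst index $H\in(0,1)$ and any coefficients $a_i$ with sum one,
\begin{equation}\label{eq:lnd}
\Var\Big\{W(x)-\sum_ia_iW(x_i)\Big\}\ge c\min_i\|x-x_i\|^{2H}.
\end{equation}
\end{enumerate}
\end{lemma}

Part (iii) is the local nondeterminism property of Pitt \cite{Pitt}.

\begin{proof}
(i) The periodic function $1/\Phi$ is smooth away from the origin. Near the origin it equals $c\|\omega\|^{2+2H}/\{1+\|\omega\|^{2+2H}\Phi_0(\omega)\}$ with $\Phi_0$ smooth. Its third derivatives are $O(\|\omega\|^{2H-1})$, hence square integrable. So $\sum\lambda_h^2\|h\|^6<\infty$, and the Cauchy--Schwarz inequality gives the summability. Next, $Q_A(u)$ is the supremum of $2v\cdot u-\Var(v\cdot W)$ over the contrasts on $A$. By Parseval's identity, this is at most $Q_\infty(u)$. The last inequality follows from $1/\Phi\le C\|\omega\|^2$.

(ii) and (iii). For every contrast $v$ on $\R^2$ and every Hurst index,
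\[
\sum_z(v\cdot\psi_z)^2\le C\Var(v\cdot W).
\]
Indeed, we may take $\rho=1$ by self-similarity. The Sobolev inequality on unit squares then bounds the left-hand side by $C\int|\widehat v|^2|\widehat\psi|^2(1+\|\omega\|^2)^2\,d\omega$. This is at most $C\int_{\R^2}|\widehat v|^2\|\omega\|^{-2-2H}d\omega$, a multiple of $\Var(v\cdot W)$. For small $c_0$, subtracting the covariance of $c_0\sum\zeta_z\psi_z$ from that of $W'-W$ thus leaves a covariance on contrasts, which proves (ii). For (iii), translate $x$ to the origin and use $z=0$ and $\rho=\frac15\min_i\|x-x_i\|$.
\end{proof}

Let $B^+$ be the set of sites within sup-distance $m$ of $B$, and put $r=\lceil K^{3/(1/2-H)}\rceil$. For an $r$-square $\mathbf b$, define
\[
T_{\mathbf b}(u)=\sum_e\{(\nabla_eu)^2-1\},\qquad \Upsilon_{\mathbf b}(u)=\sum_{e=(i,j)}(u_iu_j)^-,
\]
where $e$ runs over the horizontal edges of $\mathbf b$. For two horizontal edges,
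\begin{equation}\label{eq:cov}
|\operatorname{Cov}(\nabla_eW,\nabla_{e'}W)|\le C\{1+\operatorname{dist}(e,e')\}^{2H-2}.
\end{equation}
This bound is square summable in $e'$, because $H<1/2$.

\begin{lemma}\label{le:reg}
The following hold outside a negligible event.
\begin{itemize}
\item[\rm(R1)] Each of the fields $Y=W,W',D$ satisfies $|Y_i-Y_j|\le K\|i-j\|^H$ on $B^+$.
\item[\rm(R2)] For every $s$, every $s$-square $\mathbf s\subset B^+$ and every $y\in\R$, $\#\{j\in\mathbf s:|D_j-y|\le1\}\le Ks^{2-H}$.
\item[\rm(R3)] For every $r$-square $\mathbf b\subset B$, the sum of $(\nabla_eD)^2$ over its horizontal edges is at least $r^2$.
\item[\rm(R4)] For every $r$-square $\mathbf b\subset B$, $|T_{\mathbf b}(U)+\Upsilon_{\mathbf b}(D)|\le r^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $e^{-cK}=O(\m^{-\infty})$, we may take union bounds over polynomially many events of probability $Ce^{-cK}$. Gaussian tails give (R1).

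For (R2) we use the classical moment method for occupation times \cite{GH}. If the set in (R2) contains a site $j_0$, its size is at most $Y=\#\{j\in\mathbf s:|D_j-D_{j_0}|\le2\}$. Successive conditioning and \eqref{eq:lnd} give
\[
\E Y^p\le\sum_{j_1,\dots,j_p\in\mathbf s}\ \prod_{l=1}^p\frac{C}{\big(1\vee\min_{i<l}\|j_l-j_i\|\big)^H}\le p!\,(Cs^{2-H})^p .
\]
Hence $\P(Y>Ks^{2-H})\le2e^{-cK}$.

By \eqref{eq:cov}, $T_{\mathbf b}(W)$ is a centered Gaussian quadratic form with variance $O(r^2)$. It exceeds $Kr$ in absolute value with probability at most $Ce^{-cK}$. The same applies to $W'$ and $D/\sqrt2$, which gives (R3).

By \eqref{eq:q}, $T_{\mathbf b}(U)+\Upsilon_{\mathbf b}(D)=\frac12\{T_{\mathbf b}(W)+T_{\mathbf b}(W')+\sum_e\nabla_eG\,\nabla_e|D|\}$. Given $D$ satisfying (R1), the last sum is centered Gaussian with variance $O(K^2r^{2+2H})$, by \eqref{eq:cov}. It exceeds $K^2r^{1+H}$ in absolute value with probability at most $Ce^{-cK}$. On $E_B$, (R1) implies $|g|\le CKm^H$, so this bound can be integrated over $g$. Finally, $Kr+K^2r^{1+H}\le r^{3/2}$ by the choice of $r$.
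\end{proof}

\subsection{An upper bound on the evidence carried by an interface}

\begin{lemma}\label{le:energy}
Let $\Xi=K^5m^{2-H}$.
\begin{enumerate}[(i)]
\item Outside a negligible event, $|Q_B(|D|)-Q_B(D)|\le4\Xi$.
\item Uniformly in $A$, $\nu_A\{p_2(U)>e^{2\Xi}\varphi_A(U)\}=O(\m^{-\infty})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the upper bound in (i). Let $\chi$ equal one on $B$ and decrease linearly to zero at sup-distance $\ell=m^{1-H}$ from $B$. By Lemma \ref{le:gauss}(i), the quadratic form $\mathcal R(u)=Q_\infty(\chi u)-Q_B(u)$ is non-negative, and
\begin{equation}\label{eq:split}
Q_B(|D|)-Q_B(D)\le2\sum_{i,j\in B^+}|\lambda_{i-j}|(D_iD_j)^-+\mathcal R(D).
\end{equation}
Under (R1), $(D_iD_{i+h})^-$ is at most $K^2\|h\|^{2H}$, and it vanishes unless $|D_i|\le K\|h\|^H$. Under (R2), there are at most $CK^2\|h\|^Hm^{2-H}$ such sites $i$. Since $3H<2$, the sum in \eqref{eq:split} is $O(K^4m^{2-H})$.

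To bound $\mathcal R$, note that $d_h=\sum_i(\chi_i-\chi_{i+h})^2\le C\min(m\|h\|^2/\ell,\,m\|h\|,\,m^2)$. Take $\varsigma=\max\{1,2H/(1-H)\}$, so that $\varsigma<2$ and $\ell^\varsigma\ge m^{2H}$. Treating $\|h\|\le m$ and $\|h\|>m$ separately, we get
\begin{equation}\label{eq:dh}
\sum_h|\lambda_h|\,d_h\,m^H(m+\|h\|)^H\le Cm^{1+2H}\ell\sum_h|\lambda_h|(\|h\|/\ell)^\varsigma\le Cm^{2-H}.
\end{equation}
The identity $2\chi_i\chi_j=\chi_i^2+\chi_j^2-(\chi_i-\chi_j)^2$, familiar from the IMS localization formula, gives
\[
Q_\infty(\chi u)=\sum_i\chi_i^2u_i(\lambda*u)_i-\frac12\sum_{i,h}\lambda_h(\chi_i-\chi_{i+h})^2u_iu_{i+h}.
\]
The spectral representation shows that $\E[W_i(\lambda*W)_i]=\I\{i\ne0\}$. Since $\sum\chi_i^2\le k+Cm\ell$ and $\E Q_B(W)=k-1$, \eqref{eq:dh} yields $\E\mathcal R(W)\le Cm^{2-H}$. It also yields $m^{2H}\mathcal R(\mathbf 1)\le Cm^{2-H}$.

A non-negative Gaussian quadratic form exceeds $K$ times its mean with probability at most $Ce^{-cK}$. On $E_B$, (R1) gives $|g|\le CKm^H$. Hence $\mathcal R(D)\le2\mathcal R(W'-W)+2g^2\mathcal R(\mathbf 1)\le CK^2m^{2-H}$ outside a negligible event. The upper bound in (i) follows.

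We now count sign patterns. Under (R1) and (R2), $D$ changes sign on at most $CK^2m^{2-H}$ edges of $B$. These edges determine its signs on $B$ up to a global change. The sign pattern thus belongs to a fixed family of at most $\exp(CK^3m^{2-H})$ patterns. For $y\in\R$, let $\mathcal G_y$ be the event that the pattern belongs to this family, that $|D_0|\le CKm^H$, and that $Q_B(|D|)-Q_B(D)\le y$.

Under $\mu$, the vector $D$ has Lebesgue density $c_Be^{-Q_B/4}$ on $\R^B$, where $c_B$ is the normalizing constant for $\sqrt2W$. Summing over patterns, the density of $|D|$ on $\mathcal G_y$ is at most
\[
\exp(CK^3m^{2-H}+y/4)\;c_Be^{-Q_B(z)/4}\;\I\{|z_0|\le CKm^H\}.
\]
So, modulo constants, the law of $|D|$ on $\mathcal G_y$ is at most $e^{\Xi/2+y/4}$ times the law of $\sqrt2W$. For $y=-4\Xi$, this gives $\mu(\mathcal G_y)\le e^{-\Xi/2}$ and completes (i).

Finally take $y=4\Xi$. The complement of $\mathcal G_y$ is negligible. Modulo constants, $U=(G+|D|)/2$, where $G$ is independent of $D$ and distributed as $\sqrt2W$. Hence the law of $U$ on $\mathcal G_y$ is at most $e^{3\Xi/2}$ times the law of $W$. This inequality passes to the coordinates in $A$. Therefore $p_2\le e^{3\Xi/2}\varphi_A+p'$ for some $p'\ge0$ with $\int p'=O(\m^{-\infty})$. Where $p_2>e^{2\Xi}\varphi_A$, we have $p_2\le2p'$. This proves (ii).
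\end{proof}

\subsection{Detection of interfaces}

\begin{lemma}\label{le:detect}
Assume that $k\ge(\log N)^\beta$ for some $\beta>\beta_*$. There exist an integer $R\le K^C(\log n)^{1/(2-H)}$ and a set $\mathcal D\subset\R^B$, invariant under the addition of constants, such that:
\begin{enumerate}[(i)]
\item $\P(W\in\mathcal D)=O(n^{-\infty})$;
\item on $E_B\cap\{U\notin\mathcal D\}$, outside a negligible event, one of the sets $\{j\in B:D_j>0\}$ and $\{j\in B:D_j<0\}$ has at most $R^2$ sites, and $|D|\le KR^H$ on it.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
p=\lceil\log n\rceil,\qquad s=\lceil(r^2K^4p)^{1/(2-H)}\rceil,\qquad\rho=\lceil sK^{2/H}\rceil .
\]
Then $r\le s\le\rho$. The assumption on $k$ gives $K^C\rho=o(m)$ for every $C$.

\step{Step 1. The test.}
Let $\mathcal D$ be the set of $u$ such that $T_{\mathbf b}(u)\le-r^{3/2}$ for at least $p$ disjoint $r$-squares $\mathbf b\subset B$. For $p$ given disjoint squares, $\sum T_{\mathbf b}(W)$ has the law of $\sum a_l(\zeta_l^2-1)$, where the $\zeta_l$ are independent standard Gaussian variables and $a_l\ge0$. By \eqref{eq:cov}, $\sum a_l^2\le Cpr^2$. Such a sum is below $-y$ with probability at most $\exp\{-y^2/(4\sum a_l^2)\}$ \cite[Lemma 1]{LM}. Hence $\P(W\in\mathcal D)\le m^{2p}e^{-cpr}=O(n^{-\infty})$, which is (i).

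Call $\mathbf b$ \emph{thick} for $D$ if $\Upsilon_{\mathbf b}(D)\ge2r^{3/2}$. Under (R4), $U\in\mathcal D$ as soon as there are $p$ disjoint thick squares.

\step{Step 2. Many levels produce many thick squares.}
Suppose that $D$ satisfies (R1)--(R3) inside an $s$-square $\mathbf s$. Let $\mathbf b\subset\mathbf s$ be an $r$-square. By \eqref{eq:cube}, (R3) and H\"older's inequality, $\int\Upsilon_{\mathbf b}(D-y)\,dy\ge r^2/6$. By (R1), the integrand is at most $K^2r^2$ and vanishes outside an interval of length $CKr^H$. Since $Kr^{3/2+H}=o(r^2)$, the levels $y$ at which $\mathbf b$ is thick for $D-y$ have measure at least $1/(7K^2)$.

Fix $\lfloor s/r\rfloor^2$ disjoint $r$-squares in $\mathbf s$, and let $n(y)$ be the number of them that are thick for $D-y$. Then $\int n(y)\,dy\ge cs^2/(r^2K^2)$. Each thick square contains a site where $|D-y|\le K$, so (R2) gives $n(y)\le CK^2s^{2-H}$. Also, $n(y)=0$ unless $y$ lies between the extreme values of $D$ on $\mathbf s$, which differ by at most $CKs^H$. The levels with $n(y)<p$ contribute at most $CKs^Hp\le Cs^2/(r^2K^3)$ to the integral. Therefore
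\begin{equation}\label{eq:many}
|\{y:n(y)\ge p\}|\ge\frac{cs^H}{r^2K^4}.
\end{equation}

\step{Step 3. Each crossed cell has a chance of being detected.}
For $z\in\Z^2$, define the cell $B_z=B\cap\rho(z+[0,1]^2)$ and its enlargement $B_z'=B\cap\rho(z+[-1,2]^2)$. A cell is \emph{mixed} if $D$ takes both signs on it. Split the non-empty cells into $25$ classes according to $z$ modulo $5$, and fix one class $\mathcal Z$.

By Lemma \ref{le:gauss}(ii) and the translation invariance of Lebesgue measure, we may write $D=D^\circ-g+c_0\sum_{z\in\mathcal Z}\zeta_z\psi_z$ under $\mu$. Condition on $(D^\circ,g)$. On $B_z'$ we have $D=D^\circ-g+c_0\rho^H\zeta_z$, so the restrictions of $D$ to the sets $B'_z$ are now independent. We say that $z$ is
\begin{itemize}
\item \emph{regular} if $D$ satisfies (R1)--(R3) inside $B_z'$, a property that depends only on $D^\circ$;
\item \emph{hit} if $B_z$ is mixed and $|\zeta_z|\le K$;
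\item \emph{rich} if $B'_z$ contains $p$ disjoint thick squares.
\end{itemize}
We claim that, for regular $z$, the conditional probabilities satisfy
\begin{equation}\label{eq:ratio}
\P(z\text{ is rich})\ge\varrho\,\P(z\text{ is hit}),\qquad\varrho=\frac{c}{r^2K^6}.
\end{equation}
The values of $\zeta_z$ for which $z$ is hit form an interval, which we may assume non-empty. Let $\zeta_*$ be the point of its closure nearest to zero. Then $|\zeta_*|\le K$ and $\P(z\text{ is hit})\le e^{-\zeta_*^2/2}$. When $\zeta_z=\zeta_*$, (R1) provides a site $j\in B_z$ with $|D_j|\le K$.

Apply \eqref{eq:many} to this configuration and to an $s$-square of $B$ containing $j$; this square lies in $B'_z$. Each level $y$ counted in \eqref{eq:many} satisfies $|y|\le CKs^H$, and $z$ is rich when $\zeta_z=\zeta_*-y/(c_0\rho^H)$. These values of $\zeta_z$ form a set of measure at least $c/(r^2K^6)$. They lie within $C/K$ of $\zeta_*$, where the Gaussian density is at least $ce^{-\zeta_*^2/2}$. This proves \eqref{eq:ratio}.

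We have $(1+\varrho)^{\I\{\text{hit}\}}\I\{\text{not rich}\}\le1+\varrho\I\{\text{hit}\}-\I\{\text{rich}\}$. By \eqref{eq:ratio} and independence, the product of the left-hand sides over the regular $z$ has conditional mean at most one. So the conditional probability that no regular $z$ is rich, while at least $K/\varrho$ of them are hit, is at most $(1+\varrho)^{-K/\varrho}\le e^{-K/2}$. A hit requires $|g|\le\|D^\circ\|_\infty+c_0K\rho^H$, and this bound has mean $O^*(1)$. The event is therefore negligible. So are the events that some $z$ is not regular and that some $|\zeta_z|$ exceeds $K$.

We apply this to each class and use Step 1. Outside a negligible event, $U\notin\mathcal D$ implies that there are at most $25K/\varrho$ mixed cells.

\step{Step 4. Conclusion.}
Put $R=(\rho+1)\lceil25K/\varrho\rceil$. It satisfies the bound in the statement, and $R<m$. The mixed cells meet at most $R$ rows and $R$ columns of $B$. Every edge lies in a cell, so $D$ has constant sign along each remaining row and column. These rows and columns intersect, so the sign is the same on all of them. A site with the opposite sign lies in both an exceptional row and an exceptional column. There are at most $R^2$ such sites. Each is within distance $R$ of a non-exceptional row, and (R1) then gives $|D|\le KR^H$ at that site.
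\end{proof}

\end{document}
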